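# A Sharp Limit for Convex Classification of Gaussian Mixtures with Unequal Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a convex loss can come to the best linear classifier, intercept included, when two equally likely Gaussian classes have different covariance matrices. The losses considered are convex, nonincreasing and classification calibrated, vanish at infinity, and grow at most exponentially. For the minimizer of the population loss, the worst-case ratio of its error to the best linear error is exactly 2 for the hinge loss of the support vector machine (SVM). For every other loss in the class, apart from rescaled hinges, it is strictly larger than 2. It exceeds 2.97 for logistic regression and is infinite for the exponential loss. These lower bounds persist after refitting on the variables that the loss selects, so they limit any variable selection procedure aimed at the population minimizer. We also prove that, with bounded variances and a suitable penalty, the $L_1$-regularized SVM attains the factor 2 in high dimension. The comparison is with any $k$-sparse classifier of bounded norm and fixed error below $1/4$, and the additive remainder is of order $\sqrt{\{k\log(ep/k)+\log n\}/n}$.

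***Keywords***— Convex loss; Generalization error; $L_1$-regularization; Support vector machine; Variable selection.

## 1 Introduction

Linear classifiers for high-dimensional data are usually trained by minimizing a convex loss plus a penalty. Tests attached to such a classifier concern the minimizer of the population loss, whereas the user wants to know which variables give a small error. For two Gaussian classes with a common covariance matrix these questions agree, because every reasonable loss points in Fisher's direction.

Huang and Zeng (2024) use the replica method to obtain the error of $L_1$-regularized convex classifiers and to build de-biased tests for their coefficients. They introduce a mixture with two covariance matrices $\Sigma_\pm$, but their main proposition assumes $\Sigma_+=\Sigma_-$. They note that in more general settings the population minimizer may differ from the best linear rule, and they propose it as the target of inference nonetheless. We determine what this choice costs in their two-covariance model.

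With a common covariance, Koo et al. (2008) identified the population SVM with Fisher's rule. Lee and Wang (2015) compared the efficiencies of several losses, and Mai and Liao (2019) showed that the square loss is optimal without a penalty or with a ridge penalty. With unequal covariances, Anderson and Bahadur (1962) described the admissible linear rules; see also Kim et al. (2006). Their minimax rule, which is the minimax probability machine of Lanckriet et al. (2002), has at most twice the best linear error for an elementary reason. It is computed from the class means and covariances, and is not a loss minimizer.

A separate literature compares loss minimizers with the best linear error $\mathcal E^*$ when the labels are arbitrary. Ben-David et al. (2012) showed that no convex loss has a distribution-free guarantee in terms of $\mathcal E^*$. They also showed that the hinge loss is within a factor 2 of the best guarantee in terms of *margin* error, which is a different quantity from ours. With Gaussian covariates and adversarial labels, every convex loss can have error of order $\mathcal E^*\sqrt{\log(1/\mathcal E^*)}$ (Diakonikolas et al., 2020). Under regularity conditions on the covariates, the worst case for logistic regression is $\sqrt{\mathcal E^*}$ up to logarithms (Frei et al., 2021; Ji et al., 2022). Error bounds for the $L_1$-regularized SVM, such as that of Peng et al. (2016), take a sparse population hinge minimizer as the benchmark.

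We find that for two equally likely Gaussian classes the best worst-case factor is exactly 2, and that this value characterizes the hinge loss. We then carry the factor 2 to finite samples, including the regime $n/p\to\alpha$. This step needs no eigenvalue condition and no sparsity of the hinge minimizer. We know of no earlier determination of this constant or of the losses that attain it.

Several ingredients are borrowed. The optimality certificate in Lemma 2(a) is the geometric argument of Anderson and Bahadur (1962) and Lanckriet et al. (2002). Links between the hinge loss, tail means and minimax classifiers appear in Takeda et al. (2013) and Norton et al. (2017). One side bound combines loss duality with the inequality of Grünbaum (1960), a combination also used by Zheng (2026). The deviation bound uses Maurey's sampling argument as in Bellec (2019).

Section 2 states the population results, and Section 3 treats the regularized estimator. Section 4 works out two other losses, and Section 5 discusses limitations. All proofs are in the Appendix.

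## 2 Population target of penalized classification

A *model* consists of a label $y=\pm1$, each value having probability $1/2$, and covariates $x\mid y=\pm1\sim N_p(\pm\mu,\Sigma_\pm)$. Here $\mu\ne0$ and $\Sigma_\pm$ are positive definite. For the classifier $\operatorname{sign}(x^Tw+b)$, the margin $y(x^Tw+b)$ in class $\pm$ is normal with mean and standard deviation
$$m_\pm=\mu^Tw\pm b,\qquad s_\pm=(w^T\Sigma_\pm w)^{1/2}.$$
With $Q=1-\Phi$ the standard normal tail, its error is
$$\mathcal E(w,b)=\tfrac12\{Q(m_+/s_+)+Q(m_-/s_-)\},\qquad \mathcal E(0,b)=\tfrac12 .$$
Let $\mathcal E^*$ be the infimum of $\mathcal E$, and let $\mathcal E^*(S)$ be the infimum over classifiers that use only the variables in $S$.

Huang and Zeng omit the intercept, which is harmless for a common covariance. Here it is needed. If $p=1$, $\mu>0$, $\Sigma_+=1$ and $\Sigma_-\to0$, then $\operatorname{sign}(x)$ has limiting error $Q(\mu)/2$, whereas $\mathcal E^*\to Q(2\mu)/2$.

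Call a loss $V$ *admissible* if:

- it is convex and nonincreasing, and $V(u)\to0$ as $u\to\infty$;
- it is differentiable at 0 with $V'(0)<0$, which is the calibration condition of Bartlett et al. (2006);
- $V(u)\le Ce^{C|u|}$ for some $C$.

The logistic, exponential and distance-weighted discrimination losses are admissible. So is every *hinge loss* $V(u)=c(u_0-u)_+$ with $c,u_0>0$. All hinge losses give the same population classifier.

The population loss $R_V(w,b)=\mathbb E\,V\{y(x^Tw+b)\}$ has a unique minimizer $(w_0,b_0)$, by Lemma 1. Let $S_0$ be the support of $w_0$. Define
$$\mathcal C(V)=\sup\frac{\mathcal E(w_0,b_0)}{\mathcal E^*},\qquad 
\mathcal S(V)=\sup\frac{\mathcal E^*(S_0)}{\mathcal E^*},$$
with suprema over all dimensions and all models. The first ratio measures the classifier. The second measures only its choice of variables, and $\mathcal S(V)\le\mathcal C(V)$.

Our first example is the block design of Huang and Zeng, with the sign of the correlation reversed in one class. For even $p$ and $0<\rho<1$, let
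$$\Sigma_\pm\ \text{ be block diagonal with blocks }\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix}.\tag{1}$$

**Proposition 1.**

(a) In model (1), let $\mu$ be supported on the odd coordinates, with $\|\mu\|_2=a$. For every admissible $V$ and every $\lambda\ge0$, each minimizer of $R_V(w,b)+\lambda\|w\|_1$ vanishes on the even coordinates. Every linear classifier that uses only odd coordinates has error at least $Q(a)$, while $\mathcal E^*\to Q(a)/2$ as $\rho\to1$.

(b) For $p=2$, every continuous map $(\mu,\Sigma_+,\Sigma_-)\mapsto(w,b)$ has $\sup\mathcal E(w,b)/\mathcal E^*\ge2$.

Part (a) defeats all losses and all penalty levels with one family of models. Part (b) shows that class-dependent losses or other penalties cannot help, as long as the solution depends continuously on the model. The SVM meets this lower bound.

**Proposition 2.** For the hinge loss, in every model, $w_0$ attains
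$$a=\max_{w\ne0}\frac{2\mu^Tw}{s_++s_-},\qquad\text{and}\qquad \mathcal E(w_0,b_0)\le Q(a)\le2\mathcal E^* .$$

Thus the SVM finds the minimax direction of Anderson and Bahadur. In general it does not find the minimax intercept, and one of its two class errors exceeds $Q(a)$. The main point of the proof is that the average of the two never does.

**Proposition 3.** Let $V$ be admissible and not a hinge loss. For every $q\in(0,1/4)$ there are models with $p=2$, and with $\mathcal E^*$ arbitrarily close to $q$, in which $\mathcal E^*(S_0)>2\mathcal E^*$.

Together, the three propositions characterize the SVM.

**Corollary 1.** For a hinge loss, $\mathcal S(V)=\mathcal C(V)=2$. For every other admissible loss, $2<\mathcal S(V)\le\mathcal C(V)$.

This limits variable selection at every sample size. Suppose that tests of the hypotheses $w_{0j}=0$ have familywise error at most $\delta$. Then with probability at least $1-\delta$ the selected variables lie in $S_0$, and no linear refit on them has error below $\mathcal E^*(S_0)$. More powerful tests cannot change this. Adding independent noise coordinates extends the examples to any $p\ge2$.

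## 3 Implementation

Suppose that we have $n/2$ independent observations from each class, and compute
$$(\hat w,\hat b)\in\arg\min_{w,b}\Big\{\frac1n\sum_{i=1}^nV\{y_i(x_i^Tw+b)\}+\lambda\|w\|_1\Big\}.\tag{2}$$
For the hinge loss this is a linear program. The tuning parameter of Huang and Zeng corresponds to $n\lambda/\sqrt p$. For an integer $1\le k\le p$, put
$$\eta=\sqrt{\frac{k\log(3ep/k)+\log n}{n}} .$$
A classifier with error below $1/4$ has $\mu^Tw>0$, so it can be scaled to have $\mu^Tw=1$.

**Proposition 4.** For each $q\in(0,1/4)$ there is a constant $C$, depending only on $q$, with the following property. Let $V(u)=(1-u)_+$, and let the diagonal entries of $\Sigma_\pm$ be at most 1. With probability at least $1-2/n$,
$$\mathcal E(\hat w,\hat b)\le2q+C\big(\eta+\lambda\|w^*\|_1\big)\tag{3}$$
for all $\lambda\ge C\eta/\sqrt k$, all solutions of (2), and all $(w^*,b^*)$ with $\mu^Tw^*=1$ and $\mathcal E(w^*,b^*)\le q$.

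The competitor $w^*$ need not be related to $w_0$, which may be dense. Substituting $\lambda=C\eta/\sqrt k$ in (3) gives the following statement in the proportional regime.

**Corollary 2.** Under the conditions of Proposition 4, let $n/p\to\alpha>0$ and $k/p\to\epsilon\in(0,1]$. Suppose that some competitor satisfies $\|w^*\|_1\le B\sqrt k$, as holds when it is $k$-sparse with $\|w^*\|_2\le B$. For $\lambda=C\eta/\sqrt k$, with probability tending to one,
$$\mathcal E(\hat w,\hat b)\le2q+C'(1+B)\sqrt{\epsilon\log(3e/\epsilon)/\alpha},$$
where $C'$ depends only on $q$.

The next proposition shows that the leading constant cannot be lowered.

**Proposition 5.** Fix $a$, $\rho$, $\delta>0$ and a Lipschitz admissible loss. There are constants $C=C(V)$ and $c=c(V,a,\rho,\delta)>0$ such that the following holds in the model of Proposition 1(a), for every even $p$ and every $k$-sparse $\mu$. If $C\eta\le\lambda\sqrt k\le c$, then $|\mathcal E(\hat w,\hat b)-Q(a)|\le\delta$ with probability at least $1-2/n$.

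In that model there is a competitor with $\|w^*\|_1\le2\sqrt k/a$ whose error tends to $Q(a)/2$ as $\rho\to1$. So the factor 2 in Corollary 2 is sharp for each fixed $\alpha$, as $\epsilon\to0$.

## 4 Examples

Corollary 1 does not say by how much another loss exceeds 2. We quantify this in two cases.

### 4.1 Logistic regression

Huang and Zeng use the logistic loss in all their experiments.

**Proposition 6.** For $V(u)=\log(1+e^{-u})$,
$$2.97<\tfrac65\,e^{\pi\sqrt3/6}\le\mathcal S(V)\le\mathcal C(V)\le4e .$$

### 4.2 Fisher's direction

A natural extension of their procedure would test the coordinates of $\bar\Sigma^{-1}\mu$, where $\bar\Sigma=(\Sigma_++\Sigma_-)/2$. This vector is the population minimizer for the exponential loss. Selecting its support can cost a power of the error.

**Proposition 7.** Let $V(u)=e^{-u}$ and $\chi=2\sqrt2-2$. Then $w_0=\bar\Sigma^{-1}\mu$, and every model with $\mathcal E^*<1/4$ satisfies
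$$\mathcal E^*(S_0)\le Q\{\chi\,Q^{-1}(2\mathcal E^*)\}.$$
Conversely, for every $t>0$ there is a model with $p=2$, $\mathcal E^*\le Q(t)$ and $\mathcal E^*(S_0)\ge Q(\chi t)/2$.

Hence $\mathcal S(V)=\infty$. As $\mathcal E^*\to0$, the worst case of $\mathcal E^*(S_0)$ is $(\mathcal E^*)^{\chi^2+o(1)}$, where $\chi^2=12-8\sqrt2\approx0.686$.

## 5 Discussion

With unequal covariances, the choice of loss determines which variables are tested. The SVM is the only admissible choice whose variables always support a linear classifier within a factor 2 of the best. This gives a reason to extend de-biased inference to the SVM, which Huang and Zeng name as their next step. Our results do not conflict with their common-covariance proposition.

The barrier concerns convex and continuous procedures, and is not computational. With known parameters, the best linear rule can be found by searching the one-parameter family of Anderson and Bahadur.

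Our results assume equal class probabilities and an intercept. The lower bounds for the estimator (2) require $\eta$ to be small, and we do not derive its exact limiting error at fixed $\alpha$ and $\epsilon$. The constant in Proposition 4 is not explicit. The exact value of $\mathcal C$ for the logistic loss remains open.

## Appendix

### Preliminaries

Let $\xi$ be standard normal, with density $\phi$. Put
$$h=\phi/Q,\qquad \ell(r)=\mathbb E(\xi-r)_+=Q(r)\{h(r)-r\}.$$
Then $\ell'=-Q$ and $\ell''=\phi$. The function $h$ maps $\mathbb R$ onto $(0,\infty)$, is convex, and satisfies $0<h'(r)=h(r)\{h(r)-r\}<1$ (Sampford, 1953).

Given $\xi>r$, the variable $\log\{Q(r)/Q(\xi)\}$ is standard exponential. It is a convex function of $\xi$, whose conditional mean is $h(r)$. Jensen's inequality gives the Gaussian case of Grünbaum's bound,
$$Q(h(r))\ge Q(r)/e.\tag{A-1}$$

We also use two facts about a classifier with $w\neq0$, for positive $a,a_\pm$:
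$$2\mu^Tw\le a_+s_++a_-s_-\ \Longrightarrow\ \mathcal E(w,b)\ge\tfrac12Q(\max a_\pm),\tag{A-2}$$
$$s_+=s_-,\ \ \mu^Tw\le as_+\ \Longrightarrow\ \mathcal E(w,b)\ge Q(a).\tag{A-3}$$
The first holds because $m_++m_-=2\mu^Tw$, so $m_\pm/s_\pm\le a_\pm$ for at least one class. The second holds because $Q(a+z)+Q(a-z)$ increases with $|z|$.

An admissible loss can be written as $V(z)=\int(u-z)_+\,V''(du)$, where $V''$ is a nonzero measure with no atom at 0. Let $v=-V'$ and $G(m,s)=\mathbb EV(m+s\xi)$. The function $G$ is smooth for $s>0$. With $r=(m-u)/s$,
$$-G_m=\mathbb Ev(m+s\xi)>0,\qquad G_s=-\mathbb E\,\xi v(m+s\xi)=\int\phi(r)\,V''(du)>0,$$
$$\nabla^2G=\int\begin{pmatrix}1&-r\\-r&r^2\end{pmatrix}\frac{\phi(r)}{s}\,V''(du).\tag{A-4}$$
For a classifier with $w\ne0$, define
$$\theta_\pm=-G_m(m_\pm,s_\pm),\qquad a_\pm=G_s(m_\pm,s_\pm)/\theta_\pm .$$

**Lemma 1.** The function $R_V$ grows at least linearly at infinity and has a unique minimizer. There $w_0\ne0$ and the Hessian is positive definite. A classifier with $w\ne0$ is the minimizer if and only if $\theta_+=\theta_-$ and
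$$2\mu=a_+\Sigma_+w/s_++a_-\Sigma_-w/s_- .\tag{A-5}$$

*Proof.* We have $V(u)\ge|V'(0)|(-u)_+$. The expected negative part of the margin is continuous, homogeneous, and positive for $(w,b)\ne0$. This gives the growth, and hence a minimizer.

By convexity, $R_V(0,b)\ge R_V(0,0)$. The derivative of $R_V$ at the origin in the direction $(\mu,0)$ is $V'(0)\|\mu\|_2^2<0$. So every minimizer has $w\ne0$. At such points $R_V=\frac12\sum_\pm G(m_\pm,s_\pm)$, and setting the gradient to zero gives the stated equations.

Suppose that the second derivative vanishes in a direction $(w',b')$. Since $\nabla^2G$ is positive semidefinite and $G_s>0$, the norms $s_\pm$ have zero second derivative in that direction. Hence $(w',b')=(cw,cb+\beta)$ for some $c,\beta$. By (A-4), $cu+\beta=cu-\beta=0$ for $V''$-almost every $u$, so $c=\beta=0$. The Hessian is therefore positive definite, and the minimizer is unique. ∎

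**Lemma 2.** (a) At the minimizer of $R_V$ we have $\mathcal E^*\ge\frac12Q(\max a_\pm)$.

(b) Take a model with $p=1$, with minimizer $(w_0,b_0)$ and associated values $a_\pm$. A second variable can be adjoined so that the minimizer becomes $((w_0,0),b_0)$ and $\mathcal E^*$ is arbitrarily close to $\frac12Q(\max a_\pm)$.

*Proof.* (a) Multiply (A-5) by any $w'\ne0$. The Cauchy–Schwarz inequality gives the hypothesis of (A-2) for $w'$.

(b) Write the given variable as $x_1=y\mu_1+\sigma_y\xi$, with $\mu_1>0$. By (A-5), $w_0>0$ and $2\mu_1=a_+\sigma_++a_-\sigma_-$. With an independent standard normal $\xi'$ and $\tau>0$, set
$$x_2=y(a_+-a_-)/2+y\xi+\tau\xi' .$$
For $w=(w_0,0)$ the values $m_\pm,s_\pm,\theta_\pm,a_\pm$ are unchanged, and $\Sigma_\pm w/s_\pm=(\sigma_\pm,\pm1)$. So (A-5) holds in the new model.

The vector $w=(1,\sigma_-)$ has
$$s_-=\tau\sigma_-,\qquad s_+\to\sigma_++\sigma_-\ \ (\tau\to0),\qquad 2\mu^Tw=a_+(\sigma_++\sigma_-).$$
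Choose $b$ so that $m_-=\sqrt\tau$. The error then tends to $Q(a_+)/2$. In the same way, $(1,-\sigma_+)$ gives $Q(a_-)/2$. Part (a) supplies the matching lower bound. ∎

If $\mathcal E_1^*$ is the best linear error in the univariate model, Lemma 2(b) gives
$$\mathcal S(V)\ge2\mathcal E_1^*/Q(a_+).\tag{A-6}$$

### Derivation of Proposition 1

(a) Split $w$ into its odd and even parts $(w_o,w_e)$. Then $s_\pm^2=\|w\|_2^2\pm2\rho\,w_o^Tw_e$. The map $(w_e,b)\mapsto(-w_e,-b)$ exchanges $(m_+,s_+)$ and $(m_-,s_-)$, so it preserves $R_V$. By convexity, setting $(w_e,b)=0$ does not increase $R_V$. For $\lambda>0$ this step strictly lowers the penalty unless $w_e=0$. For $\lambda=0$, uniqueness gives $w_e=0$ and $b=0$.

When $w_e=0$, (A-3) shows that the error is at least $Q(a)$. In general $2\mu^Tw\le2a\|w_o\|_2\le a(s_++s_-)$, where the last step follows from the same symmetry and the convexity of $s_++s_-$. So $\mathcal E^*\ge Q(a)/2$ by (A-2).

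Finally, take $w_o=w_e=\mu_o/a$. Then $s_\pm^2=2(1\pm\rho)$ and $m_++m_-=2a$. With $m_-=(1-\rho)^{1/4}$, the error tends to $Q(a)/2$.

(b) Use (1) with $p=2$ and $\mu=(1,z)$, where $-1\le z\le1$. The vectors $w=(1,\pm1)$, with the intercept chosen as above, give
$$\mathcal E^*\le\tfrac12Q(1+|z|)+o(1)\qquad(\rho\to1),$$
uniformly in $z$. Let $w(z)$ be the vector chosen by the map. If it is zero for some $z$, the error there is $1/2$ and the ratio is at least $2-o(1)$. Otherwise one of three cases occurs, by the intermediate value theorem.

* *At $z=1$ we have $w_1w_2\le0$.* Then $|\mu^Tw|=|w_1+w_2|\le s_+\le s_-$. By (A-2) the error is at least $Q(1)/2$, which exceeds $Q(2)$.
* *At $z=-1$ we have $w_1w_2\ge0$.* This case is symmetric to the first.
* *At some $z$ we have $w_1w_2=0$.* Then $s_+=s_-\ge|\mu^Tw|$, and the error is at least $Q(1)$ by (A-3).

In each case the ratio is at least $2-o(1)$. ∎

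### Derivation of Proposition 2

**Lemma 3.** Let $r\in\mathbb R$, $a=h(r)$ and $d=a-r$. For $0<|\nu|\le1$, with the convention $Q(\infty)=0$,
$$F(\nu):=Q\Big(r+\frac d{1+\nu}\Big)+Q\Big(r+\frac d{1-\nu}\Big)<2Q(a)=F(0).$$

*Proof.* The function $F$ is even. For $0<\nu<1$, put $t_\pm=r+d/(1\pm\nu)$ and $z=2\nu/(1-\nu^2)$. The derivative $F'(\nu)$ has the sign of
$$\log\frac{\phi(t_+)(1-\nu)^2}{\phi(t_-)(1+\nu)^2}
=z\Big\{d\Big(r+\frac d{1-\nu^2}\Big)-\frac{2\operatorname{arsinh}z}{z}\Big\}.$$
The expression in braces is strictly increasing in $\nu$. It starts at $ad-2$, which is negative because $ad=h'(r)<1$. So $F$ first decreases strictly and then increases. It remains to show that $F(1)=Q(r+d/2)<2Q(a)$, or equivalently that
$$\int_{a-d/2}^a\phi<Q(a).$$

*Case $r\ge0$.* The density $\phi$ decreases on $[r,a]$. By (A-1), the integral is at most
$$\tfrac12\{Q(r)-Q(a)\}\le\tfrac12(e-1)Q(a)<Q(a).$$

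*Case $-1\le r\le0$.* Since $\phi<0.4$, the integral is at most $0.2d$, and $Q(a)\ge0.5-0.4a$. So it suffices that $3h(r)-r<2.5$. This function is convex, and the inequality holds at both endpoints because $h(-1)<0.3$ and $h(0)<0.8$.

*Case $r=-x\le-1$.* The bound $Q(x)\ge x\phi(x)/(1+x^2)$ gives
$$Q(x/2)\ge\Big(\frac x2+\frac x{1+x^2}\Big)\phi(x)\ge\phi(x).$$
Hence $Q(r+d/2)\le Q(-x/2)\le1-\phi(x)$. On the other hand, $a=\phi(x)/\Phi(x)$ and $\Phi(x)>0.8$, so $2Q(a)\ge1-0.8a>1-\phi(x)$. ∎

For $V(u)=(1-u)_+$, put $r_\pm=(m_\pm-1)/s_\pm$. Then $\theta_\pm=Q(r_\pm)$ and $a_\pm=h(r_\pm)$. By Lemma 1, at the minimizer $r_+=r_-=r$, and so $a_+=a_-=a=h(r)$.

Equation (A-5) now gives $2\mu^Tw\le a(s_++s_-)$ for every $w$, with equality at $w_0$. This identifies $a$ as the stated maximum. Lemma 2(a) gives $Q(a)\le2\mathcal E^*$.

Since $m_\pm=1+rs_\pm$, the equality at $w_0$ reads $(a-r)(s_++s_-)=2$. Thus $s_\pm=(1\pm\nu)/d$ for some $|\nu|<1$, and $m_\pm/s_\pm=r+d/(1\pm\nu)$. By Lemma 3, $\mathcal E(w_0,b_0)=F(\nu)/2\le Q(a)$. ∎

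### Derivation of Proposition 3

Let $a=Q^{-1}(2q)>0$. Consider the univariate model with means $\pm a$ and standard deviations $1\pm\nu$. We show that $a_+$ changes at first order in $\nu$, while $\mathcal E_1^*$ changes only at second order.

By Lemma 1 and the implicit function theorem, the minimizer $(w(\nu),b(\nu))$ is smooth near $\nu=0$, with $w>0$. Changing the sign of $\nu$ exchanges the classes, so $w$ is even and $b$ is odd. At $\nu=0$ we therefore have
$$a_\pm=a,\qquad \dot m_\pm=\pm\dot b,\qquad \dot s_\pm=\pm w,$$
where a dot denotes $d/d\nu$. Differentiating $\theta_+=\theta_-$ gives $G_{mm}\dot b+G_{ms}w=0$. Hence $\dot\theta_+=0$, and
$$\theta_+\dot a_+=G_{ms}\dot b+G_{ss}w=w\,\frac{\det\nabla^2G}{G_{mm}} .$$
By (A-4) and the Cauchy–Schwarz inequality, this determinant is positive unless $V''$ is a point mass. An admissible loss for which $V''$ is a point mass is a hinge loss. So for some $c>0$,
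$$Q(a_+)=Q(a)-c\nu+O(\nu^2).\tag{A-7}$$

Now let $H(b,\nu)$ be the error of the classifier $(1,b)$. The function $H(\cdot,0)$ is below $1/2$ and tends to $1/2$ at infinity. Its unique minimum is $Q(a)$, at $b=0$, where its second derivative is $a\phi(a)>0$. Moreover, $H(b,\nu)-H(b,0)=O(\nu)$ uniformly in $b$.

For small $\nu$, classifiers with $w\le0$ therefore have error at least $1/2-O(|\nu|)$, and are not optimal. The optimal $b$ is close to 0, so it is smooth in $\nu$ by the implicit function theorem. Thus $\mathcal E_1^*$ is a smooth even function of $\nu$, and $\mathcal E_1^*=Q(a)+O(\nu^2)$.

Comparing with (A-7) gives $\mathcal E_1^*>Q(a_+)$ for all small $\nu>0$. Lemma 2(b) then provides the required models. ∎

### Derivation of Proposition 4

Write $g_i=y_ix_i-\mu$. In class $\pm$ these vectors are independent and $N(0,\Sigma_\pm)$.

**Lemma 4.** Suppose that the diagonal entries of $\Sigma_\pm$ are at most 1. There is a universal $C_0$ such that, with probability at least $1-2/n$, for both classes and all $w\in\mathbb R^p$, $c\in\mathbb R$,
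$$\Big|\frac2n\sum_{i:\,y_i=\pm1}(c-g_i^Tw)_+-\mathbb E(c-s_\pm\xi)_+\Big|\le C_0\eta\big(s_\pm+\|w\|_1/\sqrt k\big).$$

*Proof.* Fix a class. Let $N=n/2$, let $g$ have the law of the $g_i$, and write $s(w)$ for $s_\pm$. By homogeneity it suffices to bound the supremum $\Delta$ of the left side over $c\in\mathbb R$ and over
$$W=\{w:\ s(w)+\|w\|_1/\sqrt k\le1\}.$$

For nonzero $w\in W$, let $\tilde w$ be the average of $k$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Then $\mathbb E\tilde w=w$ and
$$\mathbb E\,s(\tilde w)^2\le s(w)^2+\|w\|_1^2/k\le1.$$
As $w$ varies, $\tilde w$ takes at most $\binom{2p+k-1}{k}\le(3ep/k)^k$ directions. Hence $\sup_Wg^Tw$ is at most the maximum of that many standard normal variables $g^T\tilde w/s(\tilde w)$. It follows that
$$\omega:=\mathbb E\sup_Wg^Tw\le\sqrt{2k\log(3ep/k)}.$$

Let $M=\sqrt{2\log n}$. Over $|c|\le M$, the symmetrization and contraction inequalities (Boucheron et al., 2013) bound the expected supremum by $4(M+\omega)/\sqrt N$.

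For $c<-M$, both terms lie between 0 and their values at $-M$. The expectation at $-M$ is at most $\ell(M)<1/n$, so this range adds at most $1/n$. The range $c>M$ reduces to the previous one through $(c-z)_+=c-z+(z-c)_+$, at an additional cost of $\omega/\sqrt N$. So $\mathbb E\Delta$ is at most a universal multiple of $\eta$.

Finally, $\Delta$ is an $N^{-1/2}$-Lipschitz function of the whitened data. Gaussian concentration gives $\mathbb P(\Delta>\mathbb E\Delta+2\eta)\le e^{-n\eta^2}\le1/n$. ∎

Define $\psi$ on $(0,1)$ by $\psi(Q(r))=Q(h(r))$. It is smooth, with $\psi'>0$. The next lemma is a stable version of Proposition 2.

**Lemma 5.** For each compact interval $I\subset(0,1)$ there is $K$ with the following property. Let $\theta\in I$, $0\le\delta,\gamma\le1/K$, $s_\pm>0$ and $r_\pm\in\mathbb R$. Let $J,A_\pm\ge0$ satisfy $A_++A_-=2(\theta-J)$. Suppose that, for all $z\in\mathbb R$,
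$$s_\pm\ell(r_\pm)\le A_\pm+\delta s_\pm+\gamma J,\qquad
s_\pm\ell(r_\pm+z)\ge A_\pm-\theta s_\pm z-\delta s_\pm-\gamma J.\tag{A-8}$$
Then $\mathcal E:=\frac12\sum_\pm Q(r_\pm+1/s_\pm)\le\psi(\theta)+K\delta$.

*Proof.* Suppose not. Then there is a sequence of instances, indexed by $j$, with $\delta,\gamma\le1/j$ and $\mathcal E>\psi(\theta)+j\delta$. Below, $c$ and $C$ denote positive constants that do not depend on $j$.

Put $r=Q^{-1}(\theta)$, $a=h(r)$, $d=a-r$ and $\bar s=(s_++s_-)/2$. Subtracting the two inequalities in (A-8) at $z=r-r_\pm$ gives
$$s_\pm\{\ell(r_\pm)-\ell(r)+\theta(r_\pm-r)\}\le2\delta s_\pm+2\gamma J.$$
Since $\ell'(r)=-\theta$ and $\ell''>0$, it follows that
$$c\,s_\pm\min\{(r_\pm-r)^2,\,|r_\pm-r|\}\le\delta s_\pm+\gamma J.\tag{A-9}$$
Averaging the first inequality in (A-8) over the classes gives
$$R:=\tfrac12\sum_\pm s_\pm\ell(r_\pm)\le\theta-(1-\gamma)J+\delta\bar s.\tag{A-10}$$

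*Step 1: the limit.* Note that $J\le1$ and $A_\pm\le2$. If $s_\pm\ge1$ and $j$ is large, (A-9) gives $|r_\pm-r|\le1$. Then $\ell(r_\pm)\ge c$, and (A-8) bounds $s_\pm$. So we may pass to a subsequence along which $\theta$, $J$ and $s_\pm$ converge.

If $s_\pm$ has a positive limit, then $r_\pm-r\to0$ by (A-9). If $s_\pm\to0$, then $s_\pm r_\pm\to0$ by (A-9), and the error of that class tends to 0. The limiting values thus satisfy
$$\mathcal E=\tfrac12\sum_\pm Q(r+1/s_\pm),\qquad \bar s\,\theta d=\bar s\,\ell(r)\le\theta-J .$$
This expression for $\mathcal E$ is strictly increasing in $s_\pm$. By Lemma 3 it is less than $Q(a)=\psi(\theta)$, unless $s_+=s_-=1/d$ and $J=0$. So along the subsequence $s_\pm-1/d\to0$ and $J\to0$. By (A-9), the difference $\zeta=r_+-r_-$ satisfies
$$\zeta^2\le C(\delta+\gamma J).\tag{A-11}$$

*Step 2: comparison with equal class errors.* Write $s_\pm=\bar s(1\pm\nu)$, so that $\nu\to0$. Put
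$$t_\pm=r_\pm+1/s_\pm,\qquad D=t_+-t_-,\qquad t=\frac{s_+t_++s_-t_-}{s_++s_-}.$$
Then $t-a\to0$, $D\to0$ and
$$t_\pm=t\pm(1\mp\nu)D/2,\qquad \nu=(\zeta-D)\bar s(1-\nu^2)/2 .$$
A Taylor expansion at $t$ gives
$$\frac{\mathcal E-Q(t)}{\phi(t)}=\frac{\nu D}2+\frac{a+o(1)}8D^2
=\frac{1+o(1)}{4d}\,\zeta D-\frac{2-ad+o(1)}{8d}\,D^2 .$$
Since $ad<1$, maximizing over $D$ shows that $\mathcal E\le Q(t)+C\zeta^2$.

*Step 3: comparison with the hinge risk.* The $s_\pm$-weighted average of $r_\pm$ is $t-1/\bar s$. Let $r'=h^{-1}(t)$. Jensen's inequality and the tangent to $\ell$ at $r'$ give
$$R\ge\bar s\,\ell(t-1/\bar s)\ge\bar s\,Q(r')\{h(r')-t+1/\bar s\}=Q(r').$$
Hence $Q(t)\le\psi(R)$. By (A-10), $\psi(R)\le\psi(\theta)-cJ+C\delta$ for large $j$. Combining this with Step 2 and (A-11), we get
$$\mathcal E\le\psi(\theta)-cJ+C\delta+C\gamma J\le\psi(\theta)+C\delta$$
for large $j$. This is a contradiction. ∎

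We now prove Proposition 4, working on the event of Lemma 4. Put $\delta=C_0\eta$ and $\gamma=\delta/(\lambda\sqrt k)$. Taking $C$ large makes $\gamma$ as small as we need. We may also assume that $\eta+\lambda\|w^*\|_1$ is smaller than any prescribed constant depending on $q$, since otherwise (3) is trivial for large $C$. Let $\theta$ be the optimal value in (2).

*The optimal value.* Put $a=Q^{-1}(2q)$, $r=h^{-1}(a)$, $d=a-r$ and $\theta^*=Q(r)$, so that $\psi(\theta^*)=2q$. Each class error of $(w^*,b^*)$ is at most $2q$, so $a(s_+^*+s_-^*)\le2$.

The vector $w=(a/d)w^*$ therefore has $s_++s_-\le2/d$. Choose $\tilde s_\pm\ge s_\pm$ with sum $2/d$. Since $2\mu^Tw=2+2r/d$, we can choose $b$ so that $m_\pm=1+r\tilde s_\pm$. As $G$ increases in $s$, the population hinge loss of $(w,b)$ is at most $\ell(r)/d=\theta^*$. Lemma 4 then gives
$$\theta\le\theta^*+\delta/d+2(a/d)\lambda\|w^*\|_1 .\tag{A-12}$$
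In particular, we may assume $\theta\le(1+\theta^*)/2<1$. This forces $\hat w\ne0$.

*The optimality conditions.* Let $T_i=1-y_i(x_i^T\hat w+\hat b)$ and $J=\lambda\|\hat w\|_1$. There are $v_i\in[0,1]$ with
$$v_iT_i=(T_i)_+,\qquad \sum_iv_iy_i=0,\qquad \frac1n\sum_iv_iy_ix_i^T\hat w=J.$$
It follows that $\theta=n^{-1}\sum_iv_i$, and that the average of $v_i$ within each class is $\theta$.

Let $A_\pm$ be the class averages of $(T_i)_+$, so that $A_++A_-=2(\theta-J)$. For every $c\in\mathbb R$, the class average of $(T_i-c)_+$ is at least that of $v_i(T_i-c)$, which is $A_\pm-c\theta$.

Evaluate $m_\pm$ and $s_\pm$ at $(\hat w,\hat b)$, and put $r_\pm=(m_\pm-1)/s_\pm$. The population counterpart of the class average of $(T_i-c)_+$ is $s_\pm\ell(r_\pm+c/s_\pm)$. Lemma 4 therefore yields (A-8).

*Conclusion.* Fix $\theta_0\in(0,\theta^*)$ so small that $3\theta_0\le2q$ and $Q\{\ell^{-1}(3\theta_0)\}\le2q$. We may assume $\delta\le\theta_0$.

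Suppose first that $\theta<\theta_0$. By (A-8), $s_\pm\{\ell(r_\pm)-\delta\}\le2\theta$. If $s_\pm\le1$, the class error is at most the class hinge loss $s_\pm\ell(r_\pm)\le3\theta_0$. If $s_\pm>1$, then $\ell(r_\pm)\le3\theta_0$, and the class error is at most $Q(r_\pm)\le2q$. Either way (3) holds.

Otherwise, apply Lemma 5 with $I=[\theta_0,(1+\theta^*)/2]$. It gives $\mathcal E(\hat w,\hat b)\le\psi(\theta)+K\delta$. Since $\psi$ is increasing and Lipschitz on $I$, (A-12) gives (3). ∎

### Derivation of Proposition 5

By the proof of Proposition 1(a) and by (A-5), $b_0=0$ and $w_0=c_0\mu$, where $c_0>0$ depends only on $V$ and $a$. The error of this classifier is $Q(a)$.

If $V$ is $L$-Lipschitz, it is a mixture of functions $(u-\cdot)_+$ with total mass at most $L$. Also $s_++s_-\le2\|w\|_2$ in model (1). So on the event of Lemma 4, the empirical and population losses differ by at most $LC_0\eta(\|w\|_2+\|w\|_1/\sqrt k)$. Take $C=LC_0$. Comparing the objective at $(\hat w,\hat b)$ and at $(w_0,0)$, and using $\|w_0\|_1\le c_0a\sqrt k$, gives
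$$R_V(\hat w,\hat b)\le R_V(w_0,0)+c\,\big(\|\hat w\|_2+3c_0a\big).\tag{A-13}$$

Applying the same orthogonal map to the odd and to the even coordinates preserves $\Sigma_\pm$. Such a map can move $\mu$ to the first coordinate, and $\hat w$ into the first three blocks. The loss, error and norm of $(\hat w,\hat b)$ are therefore those of a classifier in one fixed model with $p=6$.

In that model $R_V$ grows at least linearly and has a unique minimizer. So (A-13) forces the classifier to approach the minimizer as $c\to0$. Continuity of $\mathcal E$ at the minimizer completes the proof. ∎

### Derivation of Proposition 6

*Upper bound.* Here $v(u)=1/(1+e^u)$ takes values in $(0,1)$, and $v\ge1/2$ on $u\le0$. At the minimizer, write $\theta_\pm=Q(r)$. Then $\mathcal E(w_0,b_0)\le2Q(r)$.

Among weight functions of $\xi$ with values in $[0,1]$ and mean $Q(r)$, the indicator of $\xi<-r$ maximizes the weighted mean of $-\xi$. Hence $a_\pm\le h(r)$. Lemma 2(a) and (A-1) give $\mathcal E^*\ge Q(r)/(2e)$, and so $\mathcal C(V)\le4e$.

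*Lower bound.* Put $\beta_+=1/6$ and $\beta_-=5/6$. Take a univariate model in which $yx$ has law $N(t^2/\beta_\pm,\,t^2/\beta_\pm^2)$ in class $\pm$, and let $t\to\infty$. A translation, absorbed by the intercept, puts this model in the form of Section 2. With $\kappa=\phi(t)/t$, the density of $yx$ is
$$\kappa\,\beta_\pm\exp\{\beta_\pm z-\beta_\pm^2z^2/(2t^2)\}.$$
For $0<\beta<1$,
$$\int v(z)e^{\beta z}\,dz=\beta\int V(z)e^{\beta z}\,dz=\frac{\pi}{\sin\pi\beta}.$$
By monotone convergence, for $w>5/6$,
$$\frac2\kappa R_V(w,b)\to\sum_\pm\frac{\pi\,e^{\mp\beta_\pm b/w}}{\sin(\pi\beta_\pm/w)} .$$
The limit is strictly convex, being an integral of strictly convex losses. Define $b_1$ by $\beta_+e^{-\beta_+b_1}=\beta_-e^{\beta_-b_1}$. Because $\beta_++\beta_-=1$, the limit is stationary at $(1,b_1)$. By convexity, $(w_0,b_0)\to(1,b_1)$.

In class $+$ we have $\xi=\beta_+yx/t-t$. Therefore $a_+=t-\beta_+\bar z/t$, where $\bar z$ is the mean of $yx$ under the weight $v(w_0yx+b_0)$. By dominated convergence, $\bar z\to-b_1-\pi\cot\pi\beta_+$. Since $Q(t+c/t)/\kappa\to e^{-c}$ locally uniformly in $c$,
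$$Q(a_+)/\kappa\to\exp(-\beta_+b_1-\pi\beta_+\cot\pi\beta_+).$$

Classifiers with $w\le0$ have error at least $1/4$. For the classifier $(1,b)$, the class errors are $Q(t\pm\beta_\pm b/t)$, and each is monotone in $b$. Hence
$$2\mathcal E_1^*/\kappa\to\min_b\big(e^{-\beta_+b}+e^{\beta_-b}\big)=e^{-\beta_+b_1}/\beta_- .$$
By (A-6),
$$\mathcal S(V)\ge\frac{\exp(\pi\beta_+\cot\pi\beta_+)}{\beta_-}=\tfrac65\,e^{\pi\sqrt3/6}.\qquad∎$$

### Derivation of Proposition 7

Here $G(m,s)=e^{-m+s^2/2}$, so $a_\pm=s_\pm$. Equation (A-5) becomes $\bar\Sigma w_0=\mu$.

Along $w_0$, the intercept that equalizes the class errors gives the error $Q\{(a_+^2+a_-^2)/(a_++a_-)\}$. The minimum of $(1+c^2)/(1+c)$ over $c\in[0,1]$ is $\chi$, attained at $c=\sqrt2-1$. So this error is at most $Q(\chi\max a_\pm)$. Lemma 2(a) gives $\max a_\pm\ge Q^{-1}(2\mathcal E^*)$, which proves the upper bound.

For the converse, take the univariate model with standard deviations $1$ and $c=\sqrt2-1$, and with $\mu=t(1+c^2)/2$. Then $w_0=t$ and $\max a_\pm=t$. Every $w\ne0$ satisfies $2\mu w\le\chi t(s_++s_-)$, so $\mathcal E_1^*\ge Q(\chi t)/2$ by (A-2). Lemma 2(b) adjoins a variable outside $S_0$ that makes $\mathcal E^*\le Q(t)$. ∎

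## References

Anderson, T. W. and R. R. Bahadur (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33, 420–431.

Bartlett, P. L., M. I. Jordan, and J. D. McAuliffe (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101, 138–156.

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* 25.

Ben-David, S., D. Loker, N. Srebro, and K. Sridharan (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*. arXiv:1206.6442.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Diakonikolas, I., V. Kontonis, C. Tzamos, and N. Zarifis (2020). Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*. arXiv:2006.06742.

Frei, S., Y. Cao, and Q. Gu (2021). Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*.

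Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1257–1261.

Huang, H. and P. Zeng (2024). Statistical inference in classification of high-dimensional Gaussian mixture. arXiv:2410.19950.

Ji, Z., K. Ahn, P. Awasthi, S. Kale, and S. Karp (2022). Agnostic learnability of halfspaces via logistic loss. *ICML*. arXiv:2201.13419.

Kim, S.-J., A. Magnani, S. Samar, S. Boyd, and J. Lim (2006). Pareto optimal linear classification. *ICML*.

Koo, J.-Y., Y. Lee, Y. Kim, and C. Park (2008). A Bahadur representation of the linear support vector machine. *J. Mach. Learn. Res.* 9.

Lanckriet, G. R. G., L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan (2002). A robust minimax approach to classification. *J. Mach. Learn. Res.* 3.

Lee, Y. and R. Wang (2015). Does modeling lead to more accurate classification? A study of relative efficiency in linear classification. *J. Multivariate Anal.* 133.

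Mai, X. and Z. Liao (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

Norton, M., A. Mafusalov, and S. Uryasev (2017). Soft margin support vector classification as buffered probability minimization. *J. Mach. Learn. Res.* 18.

Peng, B., L. Wang, and Y. Wu (2016). An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. *J. Mach. Learn. Res.* 17.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

Takeda, A., H. Mitsugi, and T. Kanamori (2013). A unified classification model based on robust optimization. *Neural Comput.* 25.

Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
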